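# Hierarchical Secure Gradient Coding with Arbitrary Heterogeneous Data Assignment: A Short Proof and a Corrected Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the secure computation of a sum over a user–relay–server network with a fixed, arbitrary data assignment, straggling users and colluding users. The inputs are independent and uniform, the relays are reliable, and the input length may be taken large. Zhang, Sun, Wan and Zhang stated that certain rates are optimal in one regime and within a factor of 2 of optimal in another. We give a short argument, consisting of one cut-set bound and one masked Reed–Solomon code, that determines the capacity region for every data assignment. Their achievability theorem follows in full by counting clusters. Their converse and optimality theorems follow under hypotheses on the assignment that their proof uses but their statements omit. Small counterexamples show that the unrestricted statements are false. Multi-dimensional tasks are not considered.

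**Index Terms:** Gradient coding, secure aggregation, hierarchical network, arbitrary data assignment, cut-set bound.

## I. Introduction

A basic step in distributed learning is to deliver to a server the sum of gradients computed on many datasets. Gradient coding stores each dataset at several users, so that the sum survives the loss of some of them [1], [2]. For a star network with an arbitrary fixed assignment, the optimal linear communication cost is $1/(r-s)$, where $r$ is the smallest replication factor and $s$ is the number of stragglers [3]. The code in [3] represents each gradient by a polynomial that vanishes at the users who do not store it.

One may also require that the server learn nothing except its task. Wan et al. [4] showed that linear schemes can meet this requirement at no extra communication cost. Without replication, keys that sum to zero suffice [5]. In a multi-user model, Jafarpisheh et al. [6] drew the masks from the null space of the decoding matrix. They expressed secrecy through the rank of that matrix after the observed columns are deleted.

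In a hierarchical network, the inputs must be hidden from the relays as well. This problem was studied without replication in [7] and related to network function computation in [8]. Gholami et al. [9] allowed arbitrary replication, used polynomial codes at both layers, and considered privacy at the relays.

Zhang, Sun, Wan and Zhang [10] combined arbitrary replication, stragglers, collusion and both security requirements. Their main result concerns the sum task and comprises a converse, an achievability statement and the resulting optimality statement [10, Theorems 2–4]. We know of no other proof of it. Table I compares their argument with ours.

**Table I. Comparison of the two proofs.**

| Step | Proof in [10] | This paper |
|---|---|---|
| Encoding | Two nested virtual-demand systems | One right inverse per dataset |
| Coefficients | Four families of random matrices | One decoding matrix, Vandermonde at the rates of [10] |
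| Security | Two rank constraints, treated in two appendices | Uniformity on a coset |
| Second achievable regime | Outlined in a remark | Same proof as the first |
| Converse | Three cases | One cut-set bound |

*Main Contributions:* All results concern the sum task in the model of Section II.

- **A short proof of the exact region.** Encodability and security against relays turn out to be the same requirement: certain sets of users must be able to produce every value of the sum on their own. One dimension count verifies this requirement, and one cut-set bound shows that the count is necessary.
- **The theorem of [10], with a correction.** We obtain its achievability part as stated. Its converse and optimality parts are false for some assignments. We prove them under hypotheses (H1) and (H2) of Section III, and identify all instances on which the stated lower bounds hold.

The ingredients are known. The vanishing polynomials come from [2], [3], [9]. Masking along the kernel of the decoder follows [4]–[6], of which [6] is closest to our security argument. The shift used for relay security is the usual privacy proof for Shamir's scheme [11]. Cut-set bounds and random linear maps are standard in network coding [12], [13]. Our converse merges and sharpens the conditioning arguments of [10, Appendix A], from which we also take the argument for the key size. Everything we need is proved below.

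*Paper Organization:* Section II recalls the model and the statements of [10]. Section III gives our theorems, Section IV gives the scheme, and Section V concludes. The converse and the counterexamples are in Appendices A and B.

*Notation Convention:* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For a set $\mathcal S$ of users, $\mathcal S_u$ is its part in cluster $u$ and $\overline{\mathcal S}$ is its complement. The messages and keys of its members are $X_{\mathcal S}$ and $Z_{\mathcal S}$. Entropies are in base $q$, and $\deg 0=-\infty$.

## II. System Model

We use the model of [10] for the sum task. A server is connected to $U$ relays, and relay $u$ serves the cluster of users $(u,v)$, $v\in[V_u]$. There are $K\ge1$ datasets. Dataset $D_k$ is stored by a fixed nonempty set $\mathcal H_k$ of users, and every user stores some dataset.

The users in $\mathcal H_k$ know an input $W_k\in\mathbb F_q^L$. The inputs are independent and uniform. Put
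$$W=(W_1,\dots,W_K),\qquad W_\Sigma=\sum_{k\in[K]}W_k .$$
A source key $Z_\Sigma$ is independent of $W$, and user $(u,v)$ holds a key $Z_{u,v}$ computed from it.

User $(u,v)$ sends its relay a message $X_{u,v}$, computed from its key and its inputs. Up to $s_u$ users of cluster $u$ may straggle, and the users do not know which. Relay $u$ sends the server a function $Y_u$ of the surviving messages. Relays do not straggle.

*Decodability.* For every allowed straggler pattern, $Y=(Y_1,\dots,Y_U)$ must determine $W_\Sigma$.

A colluding set $\mathcal T$ is *admissible* if $|\mathcal T_u|\le T_u$ for all $u$. Let $W_{\mathcal T}$ denote the inputs known to its members. The following constraints must hold for every admissible $\mathcal T$.

*Security against server.*
$$I(Y;W\mid W_\Sigma,W_{\mathcal T},Z_{\mathcal T})=0. \tag{1}$$

*Security against relays.* For every $u\in[U]$,
$$I\big((X_{u,v})_{v\in[V_u]};W\mid W_{\mathcal T},Z_{\mathcal T}\big)=0. \tag{2}$$

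**Objective.** A tuple $(R_1,R_2,R_Z)$ is *achievable* if, for some $L$, a linear scheme meets these constraints with each $Y_u$, $X_{u,v}$ and $Z_{u,v}$ containing at most $R_1L$, $R_2L$ and $R_ZL$ symbols, respectively. The capacity region $\mathcal R$ is the closure of the set of achievable tuples. Grouping symbols into elements of an extension field changes neither sums nor rates. Hence, as in [10], we may take $q$ as large as needed.

**The statements of [10].** Let $m_1$ be the smallest number of clusters storing a dataset. Let $r_u$ be the smallest number of copies in cluster $u$ of a dataset stored there, and assume $s_u<r_u$. Define
$$n_2=\min_u(r_u-s_u),\qquad \mathcal B=\{u:T_u>V_u-r_u\},\qquad \mathcal E=\{u:T_u\ge V_u-s_u\}.$$
In the *first regime*, $|\mathcal B|<U-m_1$, and we put $m=m_1$. In the *second regime*, $|\mathcal B|\ge U-m_1$ and $m_1\ge2$, and we put $m=m_1-1$. In both, let
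$$\mathbf R^\circ=\Big(\frac1m,\ \frac1{mn_2},\ \frac1{mn_2}\Big).$$
The assertions of [10] are the following.

- *Converse* [10, Theorem 2]. Every achievable tuple has $R_1\ge1/m_1$ and $R_2,R_Z\ge1/(m_1n_2)$. If $|\mathcal E|\ge U-m_1$, then also $(m_1-1)R_1\ge1$, which for $m_1=1$ means $\mathcal R=\emptyset$.
- *Achievability* [10, Theorem 3]. In both regimes, $\mathbf R^\circ$ is achievable.
- *Optimality* [10, Theorem 4]. The tuple $\mathbf R^\circ$ is optimal in the first regime, and within a factor of 2 of optimal in the second.

## III. Main Results

### A. The Capacity Region

Say that $\mathcal T$ *misses* $D_k$ if $\mathcal T\cap\mathcal H_k=\emptyset$. A set of users is *critical* if it has one of two forms.

- **Type 1:** the set $\mathcal H_k$, for some $k\in[K]$.
- **Type 2:** the set of users that are neither in $\mathcal T$ nor in cluster $u$, where $u\in[U]$ and $\mathcal T$ is an admissible set, possibly empty, that misses some dataset.

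For a set $\mathcal S$ of users, let
$$d_u(\mathcal S)=(|\mathcal S_u|-s_u)^+ .$$
This is the number of its members in cluster $u$ that survive in the worst case. We begin with the converse, which is proved in Appendix A.

**Theorem 1.** *In the model of Section II, every achievable tuple satisfies*
$$\sum_{u\in[U]}\min\big\{R_1,\ d_u(\mathcal S)\min\{R_2,R_Z\}\big\}\ \ge\ 1\quad\text{for every critical set }\mathcal S. \tag{3}$$

The reason is that the messages sent from outside a critical set say nothing about the sum. For Type 1 their senders lack one summand, and for Type 2 a colluding relay can compute them. The surviving members of the set must therefore convey $L$ symbols through their relays.

Section IV gives a matching scheme.

**Theorem 2.** *In the model of Section II, every nonnegative rational tuple satisfying (3) is achievable. Consequently, $\mathcal R$ is the set of nonnegative tuples satisfying (3).*

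### B. Optimality in the Two Regimes

We now derive the theorem of [10]. Its lower bounds involve two hypotheses.

- **(H1)** Some dataset is stored in exactly $m_1$ clusters, with exactly $s_u+n_2$ copies in each such cluster $u$.
- **(H2)** Some dataset is stored in exactly $m_1$ clusters, and all the other clusters belong to $\mathcal E$.

Hypothesis (H1) holds, for example, if every cluster $u$ keeps $s_u+n_2$ copies of each dataset it stores. Hypothesis (H2) says that $\mathcal E$ contains $U-m_1$ clusters that together miss a dataset.

**Theorem 3.** *The following statements hold in the model of Section II.*

1. *Every tuple in $\mathcal R$ has $R_1\ge1/m_1$. Under (H1), it has $R_2,R_Z\ge1/(m_1n_2)$. Under (H2), it has $(m_1-1)R_1\ge1$, so that $\mathcal R=\emptyset$ if $m_1=1$.*
2. *In both regimes, and with no further hypothesis, $\mathbf R^\circ$ is achievable.*
3. *Assume (H1). In the first regime, $\mathcal R$ consists exactly of the tuples that are coordinatewise at least $\mathbf R^\circ$. In the second regime, every tuple in $\mathcal R$ is coordinatewise at least $\frac12\mathbf R^\circ$.*

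*Proof.* 1) Let $D_k$ be stored in exactly $m_1$ clusters. For $\mathcal S=\mathcal H_k$, the sum in (3) has at most $m_1$ nonzero terms, so $m_1R_1\ge1$. If $D_k$ is as in (H1), each term is also at most $n_2\min\{R_2,R_Z\}$, which gives the second bound.

If $D_k$ is as in (H2), let $\mathcal T$ consist of $V_i-s_i$ users from each cluster $i$ that does not store $D_k$. This set is admissible and misses $D_k$. Form the Type 2 set $\mathcal S$ from $\mathcal T$ and a cluster $u$ that stores $D_k$. Then $d_i(\mathcal S)=0$ for $i=u$ and for the $U-m_1$ clusters without $D_k$. Thus (3) gives $(m_1-1)R_1\ge1$.

2) Call cluster $i$ *full* for $\mathcal S$ if $|\mathcal S_i|\ge r_i$. A full cluster has $d_i(\mathcal S)\ge n_2$, so it contributes $1/m$ to (3) at $\mathbf R^\circ$. By Theorem 2, it suffices to find $m$ full clusters for each critical set.

A Type 1 set has at least $m_1\ge m$ full clusters. Now consider the Type 2 set formed from $\mathcal T$ and $u$.

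- *First regime.* At least $m_1+1$ clusters lie outside $\mathcal B$, and each such cluster $i$ has at least $V_i-T_i\ge r_i$ users outside $\mathcal T$. Discarding cluster $u$ leaves at least $m_1$ full clusters.
- *Second regime.* The set $\mathcal T$ misses some $D_k$. Every cluster other than $u$ that stores $D_k$ is full, and there are at least $m_1-1$ of these.

3) By part 1, every tuple in $\mathcal R$ is at least $(m/m_1)\mathbf R^\circ$. The ratio $m/m_1$ equals $1$ in the first regime and is at least $1/2$ in the second. Together with part 2, this proves the claim. ∎

**Remark 1.** Both hypotheses enter the proof in [10, Appendix A]. To bound $R_2$, that proof selects the relay carrying the most information about a least-replicated dataset. It then assumes that the dataset is least replicated inside that cluster, and takes the cluster to be one attaining $n_2$. The selected relay depends on the scheme, and (H1) is what makes these steps valid whichever relay is selected. To strengthen the bound on $R_1$, the proof supposes that the exposed clusters miss a dataset, which is (H2). Appendix B shows that neither hypothesis can simply be dropped.

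**Remark 2.** Theorems 1 and 2 also decide the instances outside (H1) and (H2). Taking minima over critical sets, put
$$\kappa=\min_{\mathcal S}|\{u:d_u(\mathcal S)>0\}|,\qquad \nu=\min_{\mathcal S}\sum_u d_u(\mathcal S).$$
Condition (3) implies $\kappa R_1\ge1$ and $\nu\min\{R_2,R_Z\}\ge1$. If $\kappa=0$, then $\nu=0$ and $\mathcal R=\emptyset$. Otherwise both $(1/\kappa,1,1)$ and $(1,1/\nu,1/\nu)$ satisfy (3). Hence the bounds $R_2,R_Z\ge1/(m_1n_2)$ are valid if and only if $\nu\le m_1n_2$. Likewise, $(m_1-1)R_1\ge1$ is valid if and only if $\kappa\le m_1-1$. Theorem 1 therefore yields each lower bound of [10] on every instance where that bound is true.

## IV. Proof of Theorem 2: Achievable Scheme

We fix the decoder first. Each input is then encoded on the users that know it, and the key is a uniform element of the decoder's kernel. The example below only illustrates the method; the proof is in Section IV-B.

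### A. A Motivating Example

Take the instance of [10, Section IV-A], with $(V_1,V_2)=(2,3)$, $(s_1,s_2)=(0,1)$ and $T_1=T_2=1$.

**Table II. Data assignment.**

| User | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,2)$ | $(2,3)$ |
|---|---|---|---|---|---|
| Datasets | 1, 3, 4, 6 | 1, 2, 6 | 3, 5 | 3, 4, 5 | 3, 4 |

Work over $\mathbb F_5$ with independent uniform key symbols $N_1,N_2,N_3$, and let
$$\begin{aligned}
F_1(x)&=W_1+W_6+(1-x)W_2+N_1+N_2x,\\
F_2(x)&=W_3+(1-x)W_4+(1-x/3)W_5-N_1+N_3x .
\end{aligned}$$
User $(u,v)$ sends $F_u(v)$, which involves only inputs that it knows. Relay $u$ interpolates from two messages and sends $F_u(0)$. The server computes $F_1(0)+F_2(0)=W_\Sigma$.

Given $W$, the pair $(F_1,F_2)$ is uniform among pairs of degree at most one that satisfy this last equation. The server therefore learns only the sum.

Suppose relay 2 colludes with user $(1,1)$. Given that user's inputs, its key is equivalent to its message $F_1(1)$. Adding $(\delta(1-x),0)$ to the pair changes the sum by $\delta$, but changes neither $F_2$ nor $F_1(1)$. The distribution of these observations is thus the same for every value of the sum.

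### B. General Scheme

Write $R_1=a/p$ and $\min\{R_2,R_Z\}=b/p$ with integers $a,b,p$, where $p>0$. By (3), $a$ and $b$ are positive and
$$\sum_{u}\min\{a,\ b\,d_u(\mathcal S)\}\ge p\quad\text{for every critical set }\mathcal S. \tag{4}$$
Let $V=\max_uV_u$. Take $q$ at least $a+bV$ and larger than the number of critical sets, and take $L=p$.

**User-to-relay layer.** Choose disjoint subsets $P_0,P_1,\dots,P_V$ of $\mathbb F_q$ with $|P_0|=a$ and $|P_v|=b$ for $v\ge1$. Let $\mathcal C$ be the vector space of tuples of polynomials
$$f=(f_1,\dots,f_U),\qquad \deg f_u<b(V_u-s_u).$$
Write $f[u,v]$ for the vector of values of $f_u$ on $P_v$. We associate $f[u,v]$ with user $(u,v)$ and $f[u,0]$ with relay $u$. Define
$$y(f)=(f[u,0])_{u\in[U]}\in\mathbb F_q^{aU},\qquad
\mathcal C(\mathcal S)=\{f\in\mathcal C: f[u,v]=0\text{ for all users }(u,v)\notin\mathcal S\}.$$

**Relay-to-server layer.** The server needs a decoding matrix with a single property.

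**Lemma 1.** *There is a matrix $\mathbf D\in\mathbb F_q^{p\times aU}$ such that $\phi(f)=\mathbf D\,y(f)$ maps $\mathcal C(\mathcal S)$ onto $\mathbb F_q^p$ for every critical set $\mathcal S$.*

*Proof.* Fix a critical set $\mathcal S$. Let $g_u$ be the product of the factors $x-\alpha$ over the $b(V_u-|\mathcal S_u|)$ points of the users of cluster $u$ outside $\mathcal S$. Then $\mathcal C(\mathcal S)$ consists of the tuples $(g_uh_u)_{u\in[U]}$ with $\deg h_u<b\,d_u(\mathcal S)$. Since $g_u$ has no root in $P_0$, polynomial interpolation and (4) give
$$\dim y(\mathcal C(\mathcal S))=\sum_u\min\{a,\ b\,d_u(\mathcal S)\}\ge p .$$

Choose $\mathbf D$ uniformly at random. It sends $p$ fixed linearly independent vectors of $y(\mathcal C(\mathcal S))$ to independent uniform vectors of $\mathbb F_q^p$. These are linearly dependent with probability at most $\sum_{j=1}^{p}q^{j-1-p}<1/(q-1)$. There are at most $q-1$ critical sets, so some $\mathbf D$ works for all of them. ∎

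**Keys and messages.** Fix such a matrix $\mathbf D$. Since $\mathcal H_k$ is critical, there is a linear map $E_k:\mathbb F_q^p\to\mathcal C(\mathcal H_k)$ with $\phi(E_kw)=w$ for all $w$. Let $Z_\Sigma$ be uniform on $\ker\phi\subseteq\mathcal C$; its coordinates in a basis are independent uniform subkeys. Set
$$F=\sum_{k\in[K]}E_kW_k+Z_\Sigma,\qquad Z_{u,v}=Z_\Sigma[u,v],\qquad X_{u,v}=F[u,v].$$
Because $E_kW_k\in\mathcal C(\mathcal H_k)$,
$$X_{u,v}=Z_{u,v}+\sum_{k:\,(u,v)\in\mathcal H_k}(E_kW_k)[u,v]. \tag{5}$$
Each user can therefore compute its message.

**Decodability.** Relay $u$ receives at least $b(V_u-s_u)$ values of $F_u$. It interpolates $F_u$ and sends $Y_u=F[u,0]$. The server computes $\mathbf DY=\phi(F)=W_\Sigma$.

Both security proofs rest on three facts.

- (i) Given $W$, the tuple $F$ is uniform on the coset $\phi^{-1}(W_\Sigma)$, by the choice of $Z_\Sigma$.
- (ii) By (5), the pairs $(W_{\mathcal T},Z_{\mathcal T})$ and $(W_{\mathcal T},X_{\mathcal T})$ determine each other.
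- (iii) By the chain rule, $I(A;B\mid A',B',C)\le I(A;B\mid C)$ whenever $A'$ is a function of $A$ and $B'$ is a function of $B$.

**Security against relays.** Fix a relay $u$ and an admissible $\mathcal T$. If $\mathcal T$ misses no dataset, then $W_{\mathcal T}=W$ and (2) is trivial. Otherwise let $\mathcal S$ be the corresponding Type 2 set, so that $\overline{\mathcal S}$ is the union of $\mathcal T$ and cluster $u$.

Condition on any value of $W$. By Lemma 1, some $f\in\mathcal C(\mathcal S)$ has $\phi(f)=W_\Sigma$. By (i), $F$ is distributed as $f+Z_\Sigma$. Since $f$ vanishes at the users in $\overline{\mathcal S}$, the messages $X_{\overline{\mathcal S}}$ are distributed as $Z_{\overline{\mathcal S}}$, whatever the value of $W$. Hence $I(X_{\overline{\mathcal S}};W)=0$. By (ii) and (iii),
$$I\big((X_{u,v})_{v};W\mid W_{\mathcal T},Z_{\mathcal T}\big)\le I(X_{\overline{\mathcal S}};W\mid W_{\mathcal T},X_{\mathcal T})\le I(X_{\overline{\mathcal S}};W)=0 .$$

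**Security against server.** Both $Y$ and $X_{\mathcal T}$ are functions of $F$. Using (ii), (iii) and (i) in turn,
$$I(Y;W\mid W_\Sigma,W_{\mathcal T},Z_{\mathcal T})\le I(F;W\mid W_\Sigma,W_{\mathcal T},X_{\mathcal T})\le I(F;W\mid W_\Sigma)=0 .$$

**Performance.** The scheme is linear. Each relay sends $a$ symbols, and each user sends $b$ symbols and stores $b$ key symbols. Since $L=p$, the given rational tuple is achievable.

Finally, the nonnegative solutions of (3) form a closed set, and each solution is a limit from above of rational solutions. With Theorem 1, this identifies $\mathcal R$ and proves Theorem 2. ∎

**Remark 3.** At the rates $\mathbf R^\circ$, the decoder can be written down. Take $(a,b,p)=(n_2,1,mn_2)$ and distinct $\beta_1,\dots,\beta_U\in\mathbb F_q$, and put
$$\mathbf DY=\Big(\sum_u\beta_u^{\,j}\,Y_u\Big)_{j=0}^{m-1}.$$
Every critical set $\mathcal S$ has $m$ full clusters, and $y(\mathcal C(\mathcal S))$ contains all vectors supported on those $m$ blocks. Lemma 1 then amounts to the invertibility of an $m\times m$ Vandermonde matrix. Any field with $q\ge\max\{U,V+n_2\}$ suffices.

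## V. Conclusions

For the sum task with independent uniform inputs and reliable relays, condition (3) describes the capacity region under every fixed data assignment. One surjectivity property of the decoder gives both encodability and security against relays, while a key uniform on the kernel gives security against the server. The achievability theorem of [10] follows as stated, and its converse and optimality theorems follow in the corrected form of Theorem 3. We have not addressed the minimum size of the source key or the separate result of [10] on multi-dimensional tasks.

## Appendix A: Proof of Theorem 1

The argument does not use linearity. By (2) with $\mathcal T=\emptyset$, each $X_{u,v}$ is independent of $W$. Thus $H(X_{u,v})=H(X_{u,v}\mid W)\le H(Z_{u,v})$, and so
$$H(X_{u,v})\le L\min\{R_2,R_Z\}. \tag{6}$$

Let $\mathcal S$ be critical. There is a random variable $\Omega$ that determines $X_{\overline{\mathcal S}}$ and is independent of $W_\Sigma$.

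- If $\mathcal S=\mathcal H_k$, take $\Omega=(Z_\Sigma,(W_j)_{j\ne k})$. The summand $W_k$ is uniform and independent of $\Omega$, so $W_\Sigma$ is independent of $\Omega$.
- If $\mathcal S$ is formed from $\mathcal T$ and $u$, take $\Omega=(W_{\mathcal T},Z_{\mathcal T},(X_{u,v})_v)$. Since $\mathcal T$ misses a dataset, $I(W_\Sigma;W_{\mathcal T},Z_{\mathcal T})=0$. The chain rule and (2) then give $I(W_\Sigma;\Omega)=0$.

In each cluster $i$, let $\min\{s_i,|\mathcal S_i|\}$ members of $\mathcal S_i$ straggle. Given $\Omega$, the message $Y_i$ is a function of the messages of the $d_i(\mathcal S)$ surviving members of $\mathcal S_i$. It also has at most $R_1L$ symbols. Decodability and (6) yield
$$L=H(W_\Sigma\mid\Omega)\le\sum_iH(Y_i\mid\Omega)\le L\sum_i\min\big\{R_1,\ d_i(\mathcal S)\min\{R_2,R_Z\}\big\}.$$
This is (3). ∎

## Appendix B: Counterexamples to the Unrestricted Statements

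All examples have $K=2$ and no stragglers. The relays forward what they receive, and $N$ is a uniform key. In each scheme, an active relay sees a vector padded by $\pm N$, and the server's view is equivalent to one such vector together with $W_\Sigma$. Hence (1) and (2) hold for $\mathcal T=\emptyset$.

### A. Without (H1)

Take three clusters of sizes $(V,V,1)$ with $V\ge2$, and no collusion. The users of cluster 1 store only $D_1$, and all other users store only $D_2$. Then $m_1=n_2=1$ and $\mathcal B=\mathcal E=\emptyset$. This is the first regime, and [10] asserts $R_2,R_Z\ge1$.

Cut each vector into $V$ equal segments. User $(1,v)$ sends segment $v$ of $W_1+N$, and user $(2,v)$ sends segment $v$ of $W_2-N$. Each needs only segment $v$ of $N$, and cluster 3 is silent. This achieves $(1,1/V,1/V)$, contrary to the assertion.

Now give both datasets to every user. Then $m_1=3$ and $n_2=1$, so we are in the second regime with $\mathbf R^\circ=(\frac12,\frac12,\frac12)$. The same scheme still has $R_2=R_Z=1/V$. For $V\ge5$, the gap in these two coordinates exceeds a factor of 2.

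### B. Without (H2)

In the next two examples, each cluster has one user. Only the last user may collude, and it stores both datasets. If it colludes, then $W_{\mathcal T}=W$, so (1) and (2) are trivial. In both examples, $|\mathcal E|=1=U-m_1$.

First take $U=2$, with the first user storing only $D_1$. Then $m_1=1$, and [10] asserts $\mathcal R=\emptyset$. However, the messages $W_1+N$ and $W_2-N$ achieve $(1,1,1)$.

Next take $U=3$, with the first user storing only $D_1$ and the second only $D_2$. Then $m_1=2$, and [10] asserts $R_1\ge1$. Split each input into halves $W_k=(W_{k,1},W_{k,2})$, and let the three clusters send
$$Y_1=W_{1,1}-W_{1,2}-N,\qquad Y_2=W_{2,2}-W_{2,1}-N,\qquad Y_3=W_{1,2}+W_{2,1}+N .$$
Then $W_\Sigma=(Y_1+Y_3,\ Y_2+Y_3)$, so $(\frac12,\frac12,\frac12)$ is achievable.
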